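\documentclass[12pt]{amsart}

\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,mathtools,enumerate}
\usepackage[textheight=611pt,textwidth=456pt,centering]{geometry}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Fstr}{\F_{\mathrm{str}}}
\newcommand{\Finf}{\F_{\mathrm{inf}}}
\newcommand{\Fcov}{\F_{\mathrm{cov}}}
\newcommand{\BS}{\mathrm{BS}}
\newcommand{\T}{^\top}
\newcommand{\one}{\mathbf{1}}
\newcommand{\norm}[1]{\lVert #1\rVert}
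\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\tr}{tr}

\title{A full Gleeson--Ryan theorem for semidefinite systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
  Gleeson and Ryan identified the irreducible infeasible subsystems (IISs)
  of a linear inequality system with the vertices of its alternative
  polyhedron. For block semidefinite systems, Kellner, Pfetsch and Theobald
  proved one half of this statement for the alternative spectrahedron and
  showed that the other half fails.

  We recover both halves by changing the alternative system. For every
  infeasible semidefinite system we construct a spectrahedron of polynomial
  size that projects onto a polyhedron whose vertices correspond, through
  their supports, bijectively to the IISs. No regularity assumption is
  needed, and for integer data the construction takes polynomial time. In
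  particular, one semidefinite program suffices to find an IIS, which
  answers a question of Kellner, Pfetsch and Theobald. The theorem also
  covers infeasibility without a Farkas certificate, principal submatrices
  in place of diagonal blocks, and maximal feasible subsystems.
\end{abstract}

\maketitle

\section{Introduction}

An infeasible system of constraints is usually explained by exhibiting an
irreducible infeasible subsystem (IIS), that is, an inclusion-minimal set of
constraints without a common solution; see~\cite{Chinneck}. For linear
inequalities, one convex set encodes all these explanations. Gleeson and
Ryan~\cite{GR} proved that the IISs are the supports of the vertices of the
polyhedron of Farkas certificates. The force of this theorem lies in the
fact that the polyhedron has a short description, obtained directly from the
data, although there may be exponentially many IISs.

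This article is about semidefinite systems whose constraints are the blocks
of a linear matrix inequality. Kellner, Pfetsch and Theobald~\cite{KPT}
showed that every IIS is the block support of an extreme point of the
spectrahedron of Farkas certificates (Theorem~\ref{thm:KPT}). They also
showed that there can be further extreme points, which belong to no IIS,
even when each block consists of at most two linear inequalities. They asked
whether an IIS can be found by one semidefinite program, when the converse of
their theorem holds, and how the theory combines with exact duality in the
sense of~\cite{LP}. Heuer, Matter, Pfetsch and Theobald~\cite{HMPT}
subsequently characterized, by a null space condition, when a convex program
recovers all sufficiently block-sparse positive semidefinite matrices. We
know of no two-sided statement that holds without a hypothesis on the data.

We prove such a statement in Theorem~\ref{thm:main}. With a system of $k$
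blocks we associate a polyhedron in $\R^k$ that has one vertex for each IIS,
supported on that IIS, and no other vertices. We show that it is the exact
projection of a spectrahedron of polynomial size, which for integer data can
be written down in polynomial time. Minimizing a generic positive linear
function over it yields an IIS, and every IIS is obtained in this way
(Corollary~\ref{cor:single}). The theorem applies to the notion of
infeasibility used in~\cite{KPT} as well as to plain infeasibility. It does
not need block-diagonal data, so it includes the model of principal
submatrices left open in \cite[Remark~2.8]{KPT}. The price is that a
projection is involved and that the vertices have doubly exponential
coordinates. The result is thus structural, and we make no claim about
numerical practice.

The construction is assembled from known tools: convex hulls of
unions~\cite{Balas,HN}, the lift-and-project operator of Balas, Ceria and
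Cornu\'ejols~\cite{BCC}, flow formulations for decision diagrams
(see~\cite{FGPST}), repeated squaring in semidefinite programs
(see~\cite{Ramana}), and hashing modulo small integers~\cite{FKS}. Perfect
hashing was used for extended formulations by Kaibel, Pashkovich and
Theis~\cite{KPTh}. Our starting point is a convex set that separates the
infeasible from the feasible subsystems. Representations of Boolean functions
of this kind are studied in~\cite{HT,OP}; they prescribe the $0/1$-points of
a convex set but not its other extreme points. The new step is
Theorem~\ref{thm:lift}, which turns any such set into an exact description
of a polyhedron with prescribed vertices.

Section~\ref{sec:systems} fixes notation and Section~\ref{sec:alternative}
states the results, which are proved in Sections~\ref{sec:lift}
and~\ref{sec:separators}. In Section~\ref{sec:perspectives} we show that
recognizing when the converse of the theorem of~\cite{KPT} holds is
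coNP-hard, and that the scaling of our vertices cannot be omitted.

\section{Infeasible Subsystems and Semidefinite Representations}
\label{sec:systems}

We write $[n]=\{1,\dots,n\}$, $A\bullet X=\tr(AX)$ for symmetric matrices,
and $\alpha_+=\max\{\alpha,0\}$. The incidence vector of $I\subseteq[k]$ is
$\chi^I$, and $\one=\chi^{[k]}$. Inequalities between vectors are
componentwise.

Let $A_0,\dots,A_m$ be real symmetric $n\times n$ matrices, and consider
\[
  \Sigma:\quad A(y)\coloneqq A_0-\sum_{i=1}^m y_iA_i\succeq0 .
\]
Fix a partition of $[n]$ into nonempty \emph{blocks} $B_1,\dots,B_k$. For
$I\subseteq[k]$ let $B(I)=\bigcup_{j\in I}B_j$, and let $\Sigma_I$ be the
system $A(y)_{B(I)}\succeq0$ given by the principal submatrix on $B(I)$. The
system $\Sigma_\emptyset$ counts as feasible. In~\cite{KPT} the matrices
$A_i$ are block-diagonal with respect to the partition; we do not require
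this.

\begin{definition}
  The system $\Sigma_I$ is \emph{strongly infeasible} if it is infeasible
  even after some positive multiple of the identity is added to $A_0$. Let
  \begin{align*}
    \Fstr&\coloneqq\{I\subseteq[k]:\Sigma_I\text{ is strongly infeasible}\},\\
    \Finf&\coloneqq\{I\subseteq[k]:\Sigma_I\text{ is infeasible}\},\\
    \Fcov&\coloneqq\{I\subseteq[k]:\Sigma_{[k]\setminus I}\text{ is feasible}\}.
  \end{align*}
  The inclusion-minimal members of $\Fstr$ are the \emph{IISs} of $\Sigma$,
  and those of $\Finf$ are its \emph{exact IISs}.
\end{definition}

Strong infeasibility is called ``weak infeasibility'' in~\cite{KPT}, so the
IISs above are the ones studied there. The minimal members of $\Fcov$ are
the complements of the maximal feasible subsystems. All three families are
\emph{monotone}, i.e., closed under taking supersets. We call a monotone
family \emph{proper} if it contains $[k]$ but not $\emptyset$.

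\begin{assumption}
  Throughout, $k\ge2$, and the family under consideration is proper. For
  $\Fstr$ this means that $\Sigma$ is strongly infeasible, and for $\Finf$
  and $\Fcov$ it means that $\Sigma$ is infeasible.
\end{assumption}

The \emph{alternative spectrahedron} and the \emph{block support} are
\begin{align*}
  S(\Sigma)&\coloneqq\{X\succeq0: A_i\bullet X=0\ (i\in[m]),\ A_0\bullet X=-1\},\\
  \BS(X)&\coloneqq\{j\in[k]:X_{B_j}\ne0\}.
\end{align*}
By the semidefinite Farkas lemma \cite[Proposition~2.1]{KPT}, $\Sigma$ is
strongly infeasible if and only if $S(\Sigma)\neq\emptyset$. A positive
semidefinite matrix vanishes in every row in which its diagonal vanishes.
Applying the lemma to $\Sigma_I$ therefore gives
\begin{equation}\label{eq:farkas}
  I\in\Fstr\iff\BS(X)\subseteq I\text{ for some }X\in S(\Sigma).
\end{equation}

\begin{definition}
  A \emph{representation} of a set $Z$ is an affine symmetric matrix pencil
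  $L(\xi,u)$ with $Z=\{\xi:L(\xi,u)\succeq0\text{ for some }u\}$. Its
  \emph{size} is the order of the matrices plus the number of variables. It
  is \emph{integral} if all its coefficients are integers.
\end{definition}

Linear equations and inequalities are included as diagonal entries. We will
often use repeated squaring. For $r\ge1$, the constraints
\begin{equation}\label{eq:squaring}
  \begin{pmatrix}\alpha&h_l\\h_l&h_{l+1}\end{pmatrix}\succeq0
  \quad(0\le l<r),\qquad \beta\ge h_r
\end{equation}
have size $O(r)$, and for $\alpha>0$ they can be solved for $h_1,\dots,h_r$
exactly if $\beta/\alpha\ge(h_0/\alpha)^{2^r}$. Taking $\alpha=1$ and
$h_0\ge\max\{\zeta,0\}$ represents $\beta\ge\zeta_+^{2^r}$. Taking
$h_0=2\alpha$ or $2h_0=\alpha$ represents, for $\alpha\ge0$, the inequality
$\beta\ge2^{2^r}\alpha$ or $\alpha\le2^{2^r}\beta$, respectively.

\section{An Alternative Polyhedron}
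\label{sec:alternative}

We first recall the two earlier theorems.

\begin{theorem}[Gleeson and Ryan~\cite{GR}]\label{thm:GR}
  Let $Ay\le b$ be an infeasible linear system. A set of rows is an IIS if
  and only if it is the support of a vertex of
  $\{x\ge0:x\T A=0,\ x\T b=-1\}$.
\end{theorem}

\begin{theorem}[Kellner, Pfetsch and Theobald {\cite[Theorem~3.5]{KPT}}]
\label{thm:KPT}
  Let $\Sigma$ be block-diagonal, and restrict $S(\Sigma)$ to block-diagonal
  matrices. Then every IIS is the block support of an extreme point of
  $S(\Sigma)$.
\end{theorem}

Our replacement for $S(\Sigma)$ scales each incidence vector by a high power
of the number that it encodes in binary.

\begin{definition}
  For $z\in\R^k$ let $t(z)=\sum_{j=1}^k2^{j-1}z_j$, and put $t(I)=t(\chi^I)$.
  For a proper monotone family $\F$ on $[k]$ and an integer $s\ge1$, let
  \[
    N\coloneqq2^s,\qquad v^I\coloneqq t(I)^N\chi^I,\qquad
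    P_s(\F)\coloneqq\conv\{v^I:I\in\F\}+\R^k_+ .
  \]
\end{definition}

Note that $1\le t(I)<2^k$ for $I\in\F$, and that $t$ is injective on sets.

\begin{theorem}\label{thm:main}
  There is a polynomial $f$ such that the following holds for every system
  $\Sigma$ and each $\F\in\{\Fstr,\Finf,\Fcov\}$.
  \begin{enumerate}[(a)]
  \item The map $x\mapsto\supp(x)$ is a bijection from the vertices of
    $P_s(\F)$ to the minimal members of $\F$.
  \item For arbitrary real data and $s\ge f(n+m)$, the polyhedron $P_s(\F)$
    has a representation of size at most $s\,f(n+m)$.
  \item If the data are integers of bit size at most $\tau$ and
    $s\ge f(n+m+\tau)$, then an integral representation of $P_s(\F)$ can be
    computed in time polynomial in $n+m+\tau+s$.
  \end{enumerate}
\end{theorem}

Part~(a) is built into the definition. The substance of the theorem is in
(b) and~(c).

\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
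  Every vertex is one of the $v^I$. If $J\subsetneq I$ both lie in $\F$, then
  $v^I-v^J$ is nonnegative and nonzero, so $v^I$ is not a vertex. If $I$ is
  minimal, define
  \begin{equation}\label{eq:expose}
    c_j=\frac1{|I|\,t(I)^N}\quad(j\in I),\qquad c_j=2\quad(j\notin I).
  \end{equation}
  Then $c\T v^I=1$. Every other $J\in\F$ has an element outside $I$, so
  $c\T v^J\ge2$. Since $c$ is positive, $v^I$ is the only minimizer of
  $c\T x$ over $P_s(\F)$.
\end{proof}

The next statement settles the first question of \cite[Section~5]{KPT}. It
also links each vertex to a Farkas certificate, as in Theorem~\ref{thm:GR}.

\begin{corollary}\label{cor:single}
  Given a strongly infeasible system $\Sigma$ with integer data, one can
  compute in polynomial time a linear matrix inequality in variables
  $(x,z,X,u)$ with the following properties. For $c=\one$, and for every
  positive $c\in\R^k$ outside finitely many hyperplanes, the minimum of
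  $c\T x$ is attained, and there is an IIS $I$ such that every optimal
  solution satisfies
  \[
    z=\chi^I,\qquad X\in S(\Sigma),\qquad\BS(X)=\supp(x)=I .
  \]
  Every IIS occurs for some such $c$.
\end{corollary}

\begin{example}
  The system of \cite[Example~3.6]{KPT} has the three blocks
  \[
    \{y_1\le0\},\qquad\{y_1+y_2\ge1\},\qquad\{y_1-y_2\ge1,\ y_1\ge2\}.
  \]
  Its only IIS is $\{1,3\}$, but the diagonal matrix with entries
  $1,\frac12,\frac12,0$ is an extreme point of $S(\Sigma)$ with block support
  $\{1,2,3\}$. The polyhedron $P_s(\Fstr)=(5^N,0,5^N)+\R^3_+$ has no vertex
  with this support.
\end{example}

\section{Exact Lifts from Separating Sets}
\label{sec:lift}

In this section $\F$ is an arbitrary proper monotone family on $[k]$.

\begin{definition}
  Let $0<\gamma\le1$. A convex set $K\subseteq[0,1]^k$ is a
  \emph{$\gamma$-separator} of $\F$ if
  \begin{enumerate}[(S1)]
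  \item $\chi^I\in K$ for every $I\in\F$, and
  \item $\{j:z_j\ge\gamma\}\in\F$ for every $z\in K$.
  \end{enumerate}
\end{definition}

As $\F$ is monotone, these conditions persist when $\gamma$ is decreased.

The construction has three ingredients. For a convex set
$C\subseteq[0,1]^k$, let
\[
  G(C)\coloneqq\bigl\{(z,x)\in C\times\R^k:\
  x_i\ge\bigl(t(z)-2^k(1-z_i)\bigr)_+^N\text{ for all }i\in[k]\bigr\}.
\]
This set is convex, and for $z=\chi^I$ its inequalities read $x\ge v^I$. For
a convex set $G\subseteq[0,1]^k\times\R^k_+$, the lift-and-project
closure~\cite{BCC} is
\[
  D(G)\coloneqq\bigcap_{j=1}^k
  \conv\bigl((G\cap\{z_j=0\})\cup(G\cap\{z_j=1\})\bigr).
\]
It is a convex subset of $G$ that retains all points with integral $z$.
Finally, for integers $0\le a<p$ let
\[
  H_{p,a}\coloneqq\conv\{\chi^I:I\subseteq[k],\ t(I)\equiv a\pmod p\}.
\]

\begin{theorem}\label{thm:lift}
  Let $r\ge1$ and $s\ge4k+r+2$ be integers, let $K$ be a $\gamma$-separator
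  of $\F$ with $\gamma=2^{-2^r}$, and put
  \begin{equation}\label{eq:Q}
    Q\coloneqq\bigcap_{p=1}^{k^3}\ \conv\ \bigcup_{a=0}^{p-1}
    D^3\bigl(G(K\cap H_{p,a})\bigr).
  \end{equation}
  \begin{enumerate}[(a)]
  \item The projection of $Q$ to the $x$-coordinates is $P_s(\F)$.
  \item If $I$ is minimal in $\F$ and $(z,v^I)\in Q$, then $z=\chi^I$.
  \item A representation of $K$ of size $d$ yields a representation of $Q$ of
    size $O(k^9(d+k^4+ks))$. If the former is integral, so is the latter, and
    it can be computed in time polynomial in $s$ and the input length.
  \end{enumerate}
\end{theorem}

The idea is that a valid inequality for $P_s(\F)$ can be nearly tight at no
more than $k$ vertices. Some modulus $p$ puts these into different residue
classes. In each class the inequality then has to be checked precisely near
one point only, and everywhere else it holds with a large margin.

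The margin will be the number $\Gamma$ given by
\[
  \theta\coloneqq\gamma\,2^{-k-1},\qquad
  \Gamma\coloneqq\theta^{(k+1)^2}\bigl(1+2^{-k-1}\bigr)^N .
\]
We have $\theta<\gamma$ and $\theta\le1/k$. Since
$(1+2^{-k-1})^{2^{k+1}}\ge2$ and $k+1\le2^k$, the assumption on $s$ gives
\[
  \log_2\Gamma\ge2^{s-k-1}-(k+1)^2(2^r+k+1)\ge2^{s-k-1}-2^{3k+r}\ge2^{s-k-2}.
\]
Moreover, $k+2\le s/2$ and $s\ge8$, so
$2^{s-k-2}\ge2^{s/2}\ge2s\ge s+k+2$. Hence
\begin{equation}\label{eq:Gamma}
  \Gamma\ge2^{k+2}N\ge2+2^{k+1}N .
\end{equation}

We need three elementary lemmas.

\begin{lemma}\label{lem:split}
  Let $G\subseteq[0,1]^k\times\R^k_+$ be convex, $j\in[k]$ and $b\in\{0,1\}$.
  \begin{enumerate}[(a)]
  \item Every $(z,x)\in D(G)$ can be written as
    \[
      (z,x)=\mu\,(z',x')+(1-\mu)\,(z'',x''),\qquad\mu=|z_j-b|,
    \]
    with points of $G$ satisfying $z'_j=1-b$ and $z''_j=b$, where a term of
    weight zero is omitted. For all $l\in[k]$ and $b'\in\{0,1\}$,
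    \[
      \mu x'\le x,\qquad\mu\,|z'_l-b'|\le|z_l-b'|,\qquad
      (1-\mu)\,|z''_l-b'|\le|z_l-b'| .
    \]
  \item $D(G)\cap\{z_j=b\}\subseteq D(G\cap\{z_j=b\})$.
  \end{enumerate}
\end{lemma}

\begin{proof}
  The decomposition exists by the definition of $D$, and its $j$-th
  coordinate determines the weight. The inequalities hold because $x_l$ and
  $|z_l-b'|$ are nonnegative affine functions on $G$. For the same reason, if
  a convex combination of points of $G$ with positive weights satisfies
  $z_j=b$, then so does each of the points. This gives~(b).
\end{proof}

\begin{lemma}\label{lem:gap}
  Let $0<\delta\le1$, let $e\in\R^k_+$ with $\max_le_l\ge\delta$, and fix a
  linear order on $[k]$. Then there is an index $j$ with $e_j\ge\delta^k$ and
  $e_l\le\delta e_j$ for all $l$ that come after $j$.
\end{lemma}

\begin{proof}
  We may assume that the order is the usual one. Let $j$ maximize
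  $e_j\delta^{-j}$. Then $e_l\le\delta^{l-j}e_j$ for all $l$. This gives the
  second claim, and also $e_j\ge\delta^{k-1}\max_le_l\ge\delta^k$.
\end{proof}

The third lemma is a standard hashing argument; compare~\cite{FKS}.

\begin{lemma}\label{lem:hash}
  For any set of at most $k$ integers in $[0,2^k)$ there is a modulus
  $p\in[k^3]$ for which their residues are distinct.
\end{lemma}

\begin{proof}
  The product $\Delta$ of the positive differences satisfies
  $1\le\Delta<2^{k^3}$. If each $p\in[k^3]$ divided one of the differences,
  then $\operatorname{lcm}(1,\dots,k^3)$ would divide $\Delta$. But
  $\operatorname{lcm}(1,\dots,q)\ge2^q$ for all $q\ge7$ by~\cite{Nair}.
\end{proof}

Now fix a vector $c$ with
\begin{equation}\label{eq:valid}
  c\ge0,\qquad c\T v^I\ge1\quad\text{for all }I\in\F .
\end{equation}
Order $[k]$ by nondecreasing $c_j$, with ties broken arbitrarily. Let $S_i$
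consist of $i$ and all indices before it in this \emph{$c$-order}. Whenever
$S_i\in\F$, let $I_i$ be the member of $\F$ contained in $S_i$ that has the
smallest value of $t$. We call these at most $k$ sets the \emph{candidates}.
(Scanning such level sets is the threshold method for bottleneck
problems~\cite{EF}.) A set $C\subseteq[0,1]^k$ \emph{avoids} $I$ if
$\norm{z-\chi^I}_1\ge1$ for all $z\in C$.

\begin{lemma}\label{lem:far}
  Let $C\subseteq K$ be a convex set that avoids all candidates. Then
  $c\T x\ge\Gamma$ for all $(z,x)\in D^2(G(C))$.
\end{lemma}

\begin{proof}
  Put $\eta=\theta^{k+1}<\gamma$. Since $\emptyset\notin\F$, condition (S2)
  gives $\max_lz_l\ge\gamma$. By Lemma~\ref{lem:gap} for the $c$-order, there
  is an index $i$ with $z_i\ge\eta^k$ and $z_l\le\eta z_i$ for
  $l\notin S_i$. Lemma~\ref{lem:split}(a), for the coordinate $i$ and $b=0$,
  yields $(z',x')\in D(G(C))$ with
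  \begin{equation}\label{eq:first}
    x\ge\eta^kx',\qquad z'_i=1,\qquad z'_l\le\eta\quad(l\notin S_i).
  \end{equation}
  By (S2) for $z'$ and monotonicity, $S_i\in\F$. Thus the candidate $I=I_i$
  is defined.

  Let $e_l=|z'_l-\chi^I_l|$. As $C$ avoids $I$, we have
  $\max_le_l\ge1/k\ge\theta$. By Lemma~\ref{lem:gap} for the usual order,
  there is an index $j$ with $e_j\ge\theta^k$ and $e_l\le\theta e_j$ for
  $l>j$. Apply Lemma~\ref{lem:split}(a) to $(z',x')$, the coordinate $j$ and
  $b=\chi^I_j$, so that $\mu=e_j$. Together with~\eqref{eq:first}, it yields
  $(\hat z,\hat x)\in G(C)$ with
  \begin{gather*}
    x'\ge\theta^k\hat x,\qquad\hat z_i=1,\qquad\hat z_j=1-\chi^I_j,\\
    |\hat z_l-\chi^I_l|\le\theta\quad(l>j),\qquad
    \hat z_l\le\eta/\theta^k=\theta\quad(l\notin S_i).
  \end{gather*}

  We claim that $j\notin I$. The set $J=\{l:\hat z_l\ge\gamma\}$ lies in $\F$
  by (S2). Since $\theta<\gamma$, it is contained in $S_i$, and its elements
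  larger than $j$ belong to $I$. If $j\in I$, then $\hat z_j=0$ and
  $j\notin J$. This would give $t(J)<t(I)$, contrary to the choice of $I_i$.

  Hence $j\notin I$ and $\hat z_j=1$, and therefore
  \[
    t(\hat z)-t(I)\ge2^{j-1}-\sum_{l<j}2^{l-1}-\theta\sum_{l>j}2^{l-1}
    \ge1-\theta2^k\ge\tfrac12 .
  \]
  From $\hat z_i=1$ and $t(I)<2^k$ we get
  $\hat x_i\ge t(\hat z)^N\ge(1+2^{-k-1})^N\,t(I)^N$. Since
  $I\subseteq S_i$, condition~\eqref{eq:valid} gives
  $1\le c\T v^I\le k\,c_i\,t(I)^N$. Combining the estimates,
  \[
    c\T x\ge c_ix_i\ge\eta^k\theta^kc_i\hat x_i
    \ge\frac{\theta^{k(k+2)}}{k}\bigl(1+2^{-k-1}\bigr)^N\ge\Gamma .\qedhere
  \]
\end{proof}

\begin{lemma}\label{lem:near}
  Let $I$ be a candidate, and let $C\subseteq K$ be a convex set that avoids
  all other candidates. Then
  \[
    c\T x\ge1+\norm{z-\chi^I}_\infty\qquad\text{for all }(z,x)\in D^3(G(C)).
  \]
\end{lemma}

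\begin{proof}
  Choose $j$ with $\mu\coloneqq|z_j-\chi^I_j|=\norm{z-\chi^I}_\infty$. By
  Lemma~\ref{lem:split}(a) with $b=\chi^I_j$, we can write
  $(z,x)=\mu(z',x')+(1-\mu)(z'',x'')$ with points of $D^2(G(C))$.

  Suppose that $\mu>0$. The set $C'=C\cap\{z_j=1-b\}$ avoids all candidates,
  including $I$. Two applications of Lemma~\ref{lem:split}(b) show that
  $(z',x')\in D^2(G(C'))$. Hence $c\T x'\ge\Gamma$ by Lemma~\ref{lem:far}.

  Suppose that $\mu<1$, and let $\delta=\norm{z''-\chi^I}_\infty$. Then
  $(1-\mu)\delta\le\mu$ by Lemma~\ref{lem:split}(a). For $l\in I$ we have
  \[
    t(z'')-2^k(1-z''_l)\ge t(I)-2^{k+1}\delta\ge t(I)\,(1-2^{k+1}\delta).
  \]
  As $(z'',x'')\in G(C)$, it follows that
  $x''\ge(1-2^{k+1}\delta)_+^N\,v^I$. By~\eqref{eq:valid} and Bernoulli's
  inequality, $c\T x''\ge(1-2^{k+1}\delta)_+^N\ge1-2^{k+1}N\delta$.

  Adding the terms that are present and using~\eqref{eq:Gamma}, we obtain
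  \[
    c\T x\ge\mu\Gamma+(1-\mu)-2^{k+1}N\mu\ge1+\mu .\qedhere
  \]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lift}]
  (a) Let $I\in\F$ and $x\ge v^I$. For every $p$, condition (S1) shows that
  $(\chi^I,x)\in G(K\cap H_{p,a})$, where $a$ is the residue of $t(I)$. This
  point is retained by $D$, so it lies in $Q$. Since $Q$ is convex, its
  projection contains $P_s(\F)$.

  The polyhedron $P_s(\F)$ lies in $\R^k_+$ and has recession cone $\R^k_+$.
  It is therefore described by $x\ge0$, which holds on $Q$, and by
  inequalities $c\T x\ge1$ with $c$ as in~\eqref{eq:valid}. Fix such a vector
  $c$. By Lemma~\ref{lem:hash} there is $p\in[k^3]$ such that the values
  $t(J)$ of the candidates $J$ are distinct modulo $p$. If
  $t(J)\not\equiv a\pmod p$, then $H_{p,a}$ avoids $J$: the function
  $\norm{z-\chi^J}_1$ is affine on the cube and at least~$1$ at every vertex
  of $H_{p,a}$. Thus each $K\cap H_{p,a}$ avoids all candidates with at most
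  one exception. By Lemmas~\ref{lem:far} and~\ref{lem:near}, the inequality
  $c\T x\ge1$ holds on $D^3(G(K\cap H_{p,a}))$ for every $a$, and hence on
  $Q$.

  (b) Run the preceding argument with $c$ from~\eqref{eq:expose}. Write
  $(z,v^I)$ as a convex combination, with positive weights, of points
  $(\tilde z,\tilde x)$ of the sets $D^3(G(K\cap H_{p,a}))$. Since
  $c\T v^I=1$, each of them satisfies $c\T\tilde x=1$. By the two lemmas,
  $\tilde z=\chi^J$ for a candidate $J$. Then $\tilde x\ge v^J$, so
  $c\T v^J\le1$, which forces $J=I$. Hence $z=\chi^I$.

  (c) Consider the acyclic digraph with nodes $(j,q)$ for $0\le j\le k$ and
  $q\in\mathbb Z/p\mathbb Z$. From $(j-1,q)$ there is an arc with label~$0$ to
  $(j,q)$ and an arc with label~$1$ to $(j,q+2^{j-1})$. By path decomposition,
  $H_{p,a}$ is the image of the set of unit flows from $(0,0)$ to $(k,a)$,
  where $z_j$ is the flow on the arcs with label~$1$ that enter layer $j$.
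  This has size $O(kp)$. With~\eqref{eq:squaring}, each $G(K\cap H_{p,a})$
  thus has a representation of size $O(d+k^4+ks)$.

  All sets formed from these in~\eqref{eq:Q} are convex, possibly empty,
  subsets of $[0,1]^k\times\R^k_+$ that are closed under increasing $x$. Let
  $G_1,\dots,G_q$ be such sets, with representations $L_l^0+L_l'(z,x,u)$,
  where $L_l^0$ is constant and $L_l'$ is linear. Following~\cite{Balas,HN},
  the convex hull of their union is described by
  \begin{gather*}
    (z,x)=\sum_l(z^l,x^l),\qquad\sum_l\lambda_l=1,\\
    0\le z^l\le\lambda_l\one,\qquad x^l\ge0,\qquad
    \lambda_lL_l^0+L_l'(z^l,x^l,u^l)\succeq0\qquad(l\in[q]).
  \end{gather*}
  Indeed, every convex combination gives a solution. Conversely, in a
  solution we have $(z^l,x^l)/\lambda_l\in G_l$ if $\lambda_l>0$. A term with
  $\lambda_l=0$ has $z^l=0$ and $x^l\ge0$, and can be absorbed into a term of
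  positive weight. Consequently, each application of $D$ multiplies the size
  by $O(k)$. There are $O(k^6)$ pairs $(p,a)$, which gives the bound. The
  construction is explicit, and all new coefficients are integers with $O(k)$
  bits.
\end{proof}

\section{Separating Sets for Semidefinite Systems}
\label{sec:separators}

It remains to find separators for which $r$ is polynomially bounded. We use
the following consequence of two results from real algebraic geometry.

\begin{lemma}\label{lem:ball}
  There is a polynomial $g$ with the following property. Let $Z\ne\emptyset$
  be defined by a conjunction of at most $2^d$ formulas in at most $d$ real
  variables $\xi$. Suppose that each formula has the form
  $\exists u\,\Phi(\xi,u)$ or $\neg\exists u\,\Phi(\xi,u)$, where $u$ has at
  most $d$ entries and $\Phi$ is a system of at most $d$ equations and
  inequalities of degree at most two with integer coefficients of bit size
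  at most $\tau$. Then $Z$ contains a point with
  $\norm{\xi}_\infty\le2^{\tau2^{g(d)}}$.
\end{lemma}

\begin{proof}
  By quantifier elimination \cite[Theorem~14.16]{BPR}, each formula is
  equivalent to a quantifier-free one with $2^{d^{O(1)}}$ integer polynomials
  of degree $2^{d^{O(1)}}$ and bit size $\tau2^{d^{O(1)}}$. By
  \cite[Theorem~4]{BR}, a nonempty set defined without quantifiers by $\nu$
  integer polynomials in $d$ variables, of degree at most $\kappa\ge2$ and bit
  size at most $\tau'$, has a point of norm at most
  $2^{(\tau'+\log_2\nu)\kappa^{O(d)}}$. Combining the two bounds proves the
  claim.
\end{proof}

The lemma applies to semidefinite constraints, since $L\succeq0$ means that
$L=YY\T$ for some square matrix $Y$.

We say that a set $W\subseteq\R^k_+$ \emph{generates} $\F$ if
\[
  \F=\{I\subseteq[k]:\supp(w)\subseteq I\text{ for some }w\in W\}.
\]

\begin{lemma}\label{lem:generate}
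  Each of $\Fstr$, $\Finf$ and $\Fcov$ is generated by a set with a
  representation of size polynomial in $n+m$. For integer data, an integral
  representation of a generating set can be computed in polynomial time.
\end{lemma}

\begin{proof}
  By~\eqref{eq:farkas}, the family $\Fstr$ is generated by
  \begin{equation}\label{eq:W}
    W=\{(\tr X_{B_1},\dots,\tr X_{B_k}):X\in S(\Sigma)\}.
  \end{equation}

  For $\Finf$, choose $\rho>0$ such that every feasible $\Sigma_I$ has a
  solution in $[-\rho,\rho]^m$. In~\eqref{eq:W}, replace $S(\Sigma)$ by the
  set of all $X\succeq0$ with
  \begin{equation}\label{eq:box}
    \max_{y\in[-\rho,\rho]^m}A(y)\bullet X
    =A_0\bullet X+\rho\sum_{i=1}^m|A_i\bullet X|\le-1 .
  \end{equation}
  If such a matrix has $\BS(X)\subseteq I$, then $\Sigma_I$ has no solution
  in the box and is thus infeasible. Conversely, let $\Sigma_I$ be
  infeasible, and let $\mathcal X$ be the compact convex set of all
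  $X\succeq0$ with $\tr X=1$ and $\BS(X)\subseteq I$. The minimax theorem
  gives
  \[
    \min_{X\in\mathcal X}\ \max_{y\in[-\rho,\rho]^m}A(y)\bullet X
    =\max_{y\in[-\rho,\rho]^m}\lambda_{\min}\bigl(A(y)_{B(I)}\bigr)<0,
  \]
  so a positive multiple of some $X\in\mathcal X$ satisfies~\eqref{eq:box}.
  For integer data, Lemma~\ref{lem:ball}, applied to each feasible
  $\Sigma_I$, allows $\rho=2^{2^{r_0}}$ with $r_0$ a fixed polynomial in
  $n+m+\tau$. The factor $\rho$ is then expressed by~\eqref{eq:squaring}.

  For $\Fcov$, let $W$ consist of all $w\ge0$ for which there are $y$ and a
  symmetric matrix $E$ with
  \[
    A(y)+E\succeq0,\qquad|E_{ab}|\le w_i+w_j\quad(i,j\in[k],\ a\in B_i,\ b\in B_j).
  \]
  If $\supp(w)\subseteq I$, then $E_{B([k]\setminus I)}=0$, so $y$ solves
  $\Sigma_{[k]\setminus I}$. Conversely, given such a solution $y$, let $E$
  cancel all entries of $A(y)$ outside this principal submatrix, and let $w$
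  be a large multiple of $\chi^I$.
\end{proof}

\begin{proposition}\label{prop:separator}
  Let the proper family $\F$ be generated by a set $W$ with a representation
  $L(w,u)$ of size $d$.
  \begin{enumerate}[(a)]
  \item There is a $2^{-2^r}$-separator of $\F$ with a representation of size
    $O(d)$, where $r$ is a fixed polynomial in $d$.
  \item If $L$ is integral with bit size at most $\tau$, then an integral
    representation of a $2^{-2^r}$-separator can be computed in polynomial
    time, where $r$ is a fixed polynomial in $d+\tau$.
  \end{enumerate}
\end{proposition}

\begin{proof}
  For $R\ge1$ let $U$ be the compact convex set of all $(w,u)$ with
  $L(w,u)\succeq0$, $0\le w\le R\one$ and $\norm{u}_\infty\le R$, and put
  \begin{equation}\label{eq:K}
    K=\{z\in[0,1]^k:w\le Rz\text{ for some }(w,u)\in U\}.
  \end{equation}
  Consider two conditions on $L$, $R$ and a number $M\ge1$:
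  \begin{enumerate}[(i)]
  \item for each $I\in\F$, some $(w,u)\in U$ has $w_j=0$ for all $j\notin I$;
  \item for each $I\notin\F$, no $(w,u)\in U$ has $Mw_j\le R$ for all
    $j\notin I$.
  \end{enumerate}
  These conditions alone imply that $K$ is a $(1/M)$-separator. Indeed, (i)
  gives (S1). If $z\in K$, with corresponding point $(w,u)\in U$, and
  $I=\{j:z_j\ge1/M\}$, then $Mw_j\le MRz_j<R$ for $j\notin I$. Thus $I\in\F$
  by~(ii).

  Since $W$ generates $\F$, condition~(i) holds for large $R$, and it
  persists when $R$ increases. For fixed $R$ and $I\notin\F$, the continuous
  function $\max_{j\notin I}w_j$ is positive on the compact set $U$. Hence
  (ii) holds for large $M$, and it persists when $M$ increases. Both
  conditions have the form required in Lemma~\ref{lem:ball}, with a parameter
  polynomial in $d$. This remains true when the coefficients of $L$ are
  regarded as variables.

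  (a) Keep $\F$ fixed, and apply Lemma~\ref{lem:ball} to the set of all
  triples $(\tilde L,R,M)$ that satisfy $R,M\ge1$, (i) and~(ii), where
  $\tilde L$ ranges over the real pencils of the same format as $L$. This set
  is nonempty, and its defining polynomials have coefficients of bounded bit
  size. It thus contains a triple with $M\le2^{2^r}$, where $r$ is a fixed
  polynomial in $d$. The set~\eqref{eq:K} formed from this triple is the
  required separator.

  (b) Apply Lemma~\ref{lem:ball} to the set of all $R\ge1$ that satisfy~(i).
  It shows that we may take $R=2^{2^{r_1}}$, where $r_1$ is a fixed polynomial
  in $d+\tau$. Now treat this $R$ as a coefficient, of bit size $2^{r_1}+1$,
  and apply the lemma to the set of all $M\ge1$ that satisfy~(ii). It shows
  that we may take $M=2^{2^r}$, where $r$ is a fixed polynomial in $d+\tau$.
  The constraints $w_j\le Rz_j$ and $|u_l|\le R$ are expressed
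  by~\eqref{eq:squaring}, and $w\le R\one$ follows from them.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(b) and (c)]
  Lemma~\ref{lem:generate} and Proposition~\ref{prop:separator} provide a
  $2^{-2^r}$-separator of $\F$. For real data, both $r$ and the size of its
  representation are polynomial in $n+m$. For integer data, $r$ is polynomial
  in $n+m+\tau$, and an integral representation is computed in polynomial
  time. Since $k\le n$, Theorem~\ref{thm:lift}(a) and~(c) give both claims
  for a sufficiently large polynomial $f$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:single}]
  Take $s=f(n+m+\tau)$ and the representation of $Q$ just constructed for
  $\Fstr$. Add one more copy of the constraints that express $z\in K$. This
  does not change $Q$, and by~\eqref{eq:W} and~\eqref{eq:K} it supplies a
  variable $X\in S(\Sigma)$ with $\tr X_{B_j}\le Rz_j$ for all $j$. Suppose
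  that $x=v^I$ for an IIS $I$. Then $z=\chi^I$ by Theorem~\ref{thm:lift}(b),
  so $\BS(X)\subseteq I$. Equality follows from~\eqref{eq:farkas} and the
  minimality of $I$.

  A positive $c$ that takes distinct values at the vertices of $P_s(\Fstr)$
  has a unique minimizer, which is a vertex. By perturbing~\eqref{eq:expose},
  every vertex occurs. Finally, let $I\in\Fstr$ minimize $t$. Then $I$ is an
  IIS, and by~\eqref{eq:Gamma} every other $J\in\Fstr$ satisfies
  \[
    \one\T v^J\ge(t(I)+1)^N\ge\Gamma\,t(I)^N>k\,t(I)^N\ge\one\T v^I .
  \]
  Thus $v^I$ is the unique minimizer for $c=\one$.
\end{proof}

\begin{remark}
  The IIS obtained for $c=\one$ is the one that the deletion
  filter~\cite{CD} finds with $k$ successive feasibility tests, when it tries
  the blocks in the order $k,\dots,1$. The same proof, without the matrix
  $X$, gives one semidefinite program whose optimal $z$ is the incidence
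  vector of an exact IIS, and one for the complement of a maximal feasible
  subsystem.
\end{remark}

\section{Perspectives and Open Problems}
\label{sec:perspectives}

One might prefer to keep $S(\Sigma)$ and to characterize the systems for
which the converse of Theorem~\ref{thm:KPT} holds, as proposed in
\cite[Section~5]{KPT}. Unless $\mathrm P=\mathrm{NP}$, no such
characterization can be checked in polynomial time.

\begin{proposition}
  In the setting of Theorem~\ref{thm:KPT}, it is coNP-hard to decide whether
  the block support of every extreme point of $S(\Sigma)$ is an IIS. This
  holds even if all blocks have size at most two and $S(\Sigma)$ is a pyramid
  over a cube.
\end{proposition}

\begin{proof}
  Take a formula in conjunctive normal form, and fix one of its literals
  $\ell_0$ and one of its clauses $C_0$. Let $X$ have a block $(a_\ell)$ for
  each variable and each negated variable $\ell$, and a block
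  $\left(\begin{smallmatrix}\sigma_C&\omega_C\\
  \omega_C&\beta_C\end{smallmatrix}\right)$ for each clause $C$. Choose the
  matrices $A_i$ so that the equations $A_i\bullet X=0$ read
  \[
    \omega_C=0,\qquad\beta_C=\beta_{C_0},\qquad
    \sigma_C=\sum_{\ell\in C}a_\ell,\qquad
    a_\ell+a_{\neg\ell}=a_{\ell_0}+a_{\neg\ell_0},
  \]
  and $A_0\bullet X=-1$ reads $a_{\ell_0}+a_{\neg\ell_0}+\beta_{C_0}=1$. Then
  $S(\Sigma)$ is a pyramid over a cube. The block support of its apex, where
  $\beta_{C_0}=1$, is the set of all clauses. The other vertices correspond
  to truth assignments, and their block supports consist of the true literals
  and the satisfied clauses. The latter sets are pairwise incomparable, and
  none is contained in the support of the apex. By~\eqref{eq:farkas}, the
  IISs are the minimal ones among the block supports of the vertices. So some
  vertex fails to give an IIS if and only if the formula is satisfiable.
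\end{proof}

One might also prefer plain incidence vectors to the vectors $v^I$. Then
Theorem~\ref{thm:main}(b) becomes false.

\begin{proposition}
  There are diagonal systems with $k$ blocks and $n,m=O(k^2)$ for which every
  representation of $\conv\{\chi^I:I\text{ is an IIS}\}+\R^k_+$ has size
  $2^{\Omega(k^{1/13})}$.
\end{proposition}

\begin{proof}
  Take a graph on $[k]$ with at least one edge, and a variable $y_e$ for each
  edge. Let block $j$ consist of the inequalities $\sum_ey_e\ge1$ and
  $y_e\le0$ for $e\ni j$. Then $\Fstr=\Finf$ is the family of vertex covers.
  Since this family is monotone, the polyhedron in question meets $[0,1]^k$
  in the vertex cover polytope. The map $z\mapsto\one-z$ sends the latter to
  the stable set polytope. By \cite[Corollary~1.2]{LRS}, there are graphs on
  $k$ vertices whose stable set polytopes require semidefinite lifts of size
  $2^{\Omega(k^{1/13})}$.
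\end{proof}

Two questions remain open. First, the spectrahedron that projects onto
$P_s(\F)$ may have extreme points that do not lie over vertices. Is there a
spectrahedron of polynomial size whose own extreme points have precisely the
IISs as block supports? Second, the vertices of $P_s(\F)$ have exponentially
many bits. Is there a polyhedron with the properties in
Theorem~\ref{thm:main} whose vertices have polynomially many bits, at least
when all blocks are linear?

\section{Conclusions}

The correspondence of Gleeson and Ryan between IISs and vertices holds in
both directions for all semidefinite systems, once the alternative
spectrahedron is replaced by a suitable projected spectrahedron of polynomial
size. Theorem~\ref{thm:lift} and Proposition~\ref{prop:separator} use nothing
about $\Sigma$ beyond a generating set. They therefore give the same
correspondence for the minimal supports of any nonempty projected
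spectrahedron in $\R^k_+\setminus\{0\}$.

\end{document}
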